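\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\bs 1}}
\renewcommand{\hat}{\widehat}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Identifying Graph Dynamics with Memory]{Identifying Graph Dynamics with Memory from Population Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $M$ random walkers on an unobserved stationary dynamic graph with $n\ge 3$ vertices. The data are the numbers of walkers at the vertices at each point in time. Suppose that the edges evolve independently of each other, that they forget their remote past, and that the edges with unbounded on-times connect the vertex set. Apart from this, every edge may have its own arbitrary law. We prove that for every $M\ge2$ the law of the counts determines the entire law of the dynamic graph. Under polynomial mixing we construct a consistent nonparametric estimator. In smooth finite-state Markov families whose parameter is regularly identified by the graph itself, we construct an asymptotically normal estimator.

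If the edges may be dependent, at least exponentially many walkers are needed. For $M<2^{n/2}-1$ even the resampled Erd\H{o}s--R\'enyi graph produces the same count law as some other mixing graph process. On the other hand, $2^{O(n^3)}$ walkers determine every stationary ergodic graph process whose possible edges connect the vertex set.
\end{abstract}

\maketitle

\section{Introduction}

In a \emph{dynamic} random graph, edges appear and disappear over time \cite{BHM,HS}. Two features of such a graph strongly affect any process that runs on it. The first is \emph{memory}: an edge that is present now tends to be present at the next time as well, and the on- and off-times may be far from geometric. The second is \emph{heterogeneity}: different pairs of vertices follow different laws.

Often the edges cannot be seen, and one only has aggregate data on a population that uses them. Braunsteins, Mandjes and Montalescot \cite{BMM} introduced a basic model for this situation, in a direction suggested in the discussion section of \cite{MW}. A fixed number of walkers move on a hidden graph, and only the number of walkers at each vertex is recorded. Their graph is an Erd\H{o}s--R\'enyi graph that is drawn afresh at every time, and they give two consistent and asymptotically normal estimators of its edge probability $p$. This graph has neither memory nor heterogeneity. Their work thus leaves open the question behind it: \emph{how much of the dynamics of a hidden network is determined by population counts?}

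There are reasons to expect a limited answer. The population sizes of a Galton--Watson process, for instance, allow consistent estimation of only two moments of the offspring law \cite{L82}. In the present model the walkers are unlabelled, so that their moves cannot be reconstructed. More seriously, once the graph has memory, the current positions of the walkers are correlated with the next graph, through the whole past. The conditional mean formula on which both estimators of \cite{BMM} rest is then no longer available.

In this paper we show that the counts nevertheless determine everything when the edges are independent. Throughout, the number of vertices $n\ge3$ is fixed and the system is stationary. The first three results assume that the edges are independent, that they forget their remote past, and that the edges with unbounded on-times connect the vertex set.
\begin{itemize}
\item[$\circ$] \emph{Identification} (Theorem \ref{T1}). For any number $M\ge2$ of walkers, the law of the counts determines the law of every edge process. No parametric form, Markov property or homogeneity is assumed. For two-state Markov edges one walker suffices.
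\item[$\circ$] \emph{Nonparametric estimation} (Theorem \ref{T2}). If $M\ge2$ and the graph is polynomially mixing, then every finite-dimensional distribution of every edge can be estimated consistently from a single trajectory of counts.
\item[$\circ$] \emph{Asymptotic normality} (Theorem \ref{T3}). Let $M\ge2$, and consider a smooth compact family of finite-state Markov models in which the parameter is a Lipschitz function of a finite-dimensional law of the graph. Then the parameter can be estimated from $T$ counts at rate $\sqrt T$, with a normal limit. This covers Markov edges with a separate pair of switching probabilities for each edge.
\item[$\circ$] \emph{Dependent edges} (Theorem \ref{T4}). Among all stationary ergodic graph processes whose possible edges connect the vertex set, identification fails if $M<2^{n/2}-1$ and holds if $M\ge 2^{C_0n^3}$, for an absolute constant $C_0$. Among those that are independent over time, it fails if $M<2^{n/4}-1$ and holds if $M\ge2^n-n-1$.
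\end{itemize}

The proof of the first result conditions on a particular pattern of counts. All walkers first wait for a long time at a vertex $v$. This biases the edges at $v$ in an unknown way, but lets the other edges return to equilibrium. The walkers then visit a neighbor $i$ at prescribed times, in such a way that each step of these visits changes the counts and hence proves that the edge $\{i,v\}$ is present. With two walkers this can be done at consecutive times. As a result the unknown bias collapses to a single number, and a diagonal dominance argument separates that number from the joint moments of the other edges at $i$.

Our results belong to the literature on inverse problems for partially observed networks. Parameters of dynamic graphs with memory are estimated in \cite{HMW,MW} from subgraph counts, which are observations of the graph itself. In \cite{BS,GMRW} a fixed routing mechanism is estimated from population counts. For a labelled walker in a \emph{static} random environment, Adelman and Enriquez \cite{AE} obtain moments of the environment from the law of the next step given the history; we use the same general idea, although in their setting fresh sites provide unbiased samples. See \cite{ALM} for a parametric problem of that type. Sun \cite{Sun} studies a single walker on a hidden switching graph, and gives examples in which distinct models have the same path law. We are not aware of earlier identification results for a dynamic graph with memory that is seen only through walker counts.

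Section \ref{S2} describes the model and the assumptions. The identification theorem is proved in Section \ref{S3}. The nonparametric estimator is treated in Section \ref{S4}, and asymptotic normality in Section \ref{S5}. Section \ref{S6} deals with dependent edges.

\section{Model and objective}\label{S2}

Let $n\ge3$ and $M\ge1$. We write $[n]:=\{1,\ldots,n\}$, and $\mathcal G$ for the set of simple graphs on $[n]$. The symbol $\|\cdot\|$ denotes the $\ell^1$-norm, and $z(U):=\sum_{j\in U}z_j$ for a vector $z$.
\begin{itemize}
\item[$\circ$] \emph{Graph dynamics.} The process $(G_t)_{t\in\mathbb Z}$ is stationary with values in $\mathcal G$. For a pair $e=\{i,j\}$, let $a_e(t)=a_{ij}(t)$ be the indicator that $e$ is present in $G_t$. Let $d_i(t)$ be the degree of $i$ in $G_t$.
\item[$\circ$] \emph{Walker dynamics.} Let $\Gamma_G(i)$ consist of $i$ and its neighbors in $G$, and put
\[P_G(i,j):=\frac{\one\{j\in\Gamma_G(i)\}}{|\Gamma_G(i)|}.\]
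Given the whole graph process, the $M$ walkers are independent, and each moves according to $P_{G_t}$ between times $t-1$ and $t$. This is the rule of \cite{BMM}.
\end{itemize}
We observe the vector ${\bs M}_t=(M_{1,t},\ldots,M_{n,t})$ of the numbers of walkers at the vertices. It takes values in $\Omega:=\{x\in\{0,1,\ldots\}^n:\sum_i x_i=M\}$. We write $K_G(x,y)$ for the probability that one step on $G$ turns the counts $x$ into $y$.

We call the graph process \emph{connected} if the pairs $e$ with $\PP(a_e(0)=1)>0$ form a connected graph on $[n]$. The individual graphs $G_t$ may be disconnected. The lower bound in the next lemma is a version of a known property of products of stochastic matrices \cite{Cha,TN}; we include the short proof.

\begin{lemma}\label{L1}
Let the graph process be ergodic and connected. Almost surely, for every $t$, the limit
\[\pi_t:=\lim_{k\to\infty}\lambda P_{G_{t-k+1}}\cdots P_{G_t}\]
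exists and is the same for all probability vectors $\lambda$. Moreover, $\pi_t(i)\ge n^{1-n}$ for all $i$.
\end{lemma}

\begin{proof}
By ergodicity, every pair that can be present is present infinitely often. The matrices $P_G$ have positive diagonal, so there is an $r_0$ such that, with positive probability, all entries of $P_{G_1}\cdots P_{G_{r_0}}$ are positive. They are then at least $n^{-r_0}$. Call a block of $r_0$ consecutive times with this property \emph{good}. A good block contracts the distance between probability vectors by a factor $1-n^{-r_0}$, and the past contains infinitely many disjoint good blocks. This proves the first claim.

The uniform vector satisfies $\lambda(U)\ge n^{|U|-n}$ for all nonempty $U\subseteq[n]$. We show that multiplication by $P_G$ preserves these inequalities. If no edge of $G$ leaves $U$, then $(\lambda P_G)(U)=\lambda(U)$. Otherwise $U^+:=\bigcup_{i\in U}\Gamma_G(i)$ is strictly larger than $U$. Each vertex of $U^+$ sends at least a fraction $1/n$ of its mass to $U$, so that $(\lambda P_G)(U)\ge\lambda(U^+)/n\ge n^{|U|-n}$.
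\end{proof}

As in \cite{BMM}, the system is observed in stationarity. This means that, given the graph process, each walker has law $\pi_t$ at time $t$. In particular, every $x\in\Omega$ has positive probability. Note that $\pi_t$ is a function of $(G_s)_{s\le t}$.

In Sections \ref{S3}--\ref{S5} we work under the following assumptions.
\begin{itemize}
\item[(A1)] The edge processes $(a_e(t))_{t\in\mathbb Z}$ are independent.
\item[(A2)] The remote past is forgotten: for every $r$, as $N\to\infty$,
\[\varepsilon_r(N):=\E\,\big\|\PP\big((G_1,\ldots,G_r)\in\cdot\mid G_s,\ s\le -N\big)-\PP\big((G_1,\ldots,G_r)\in\cdot\,\big)\big\|\to0.\]
\item[(A3)] The pairs $e$ with $\PP(a_e(1)=\cdots=a_e(r)=1)>0$ for all $r$ form a connected graph $H$ on $[n]$.
\end{itemize}
By (A2) the graph process is ergodic, and by (A3) it is connected.

\begin{remark}
Under (A1), condition (A2) holds as soon as it holds for each edge separately. It holds for any function of a stationary, positive recurrent, aperiodic Markov chain. Hence it covers stationary on/off renewal edges with finite means and aperiodic cycle lengths, including heavy-tailed ones. For these, (A3) asks that the on-times have unbounded support on some spanning tree. Other pairs may have bounded on-times, or may never be present. \hfill$\Diamond$
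\end{remark}

Our objective is to recover the law of $(G_t)_t$ from $({\bs M}_t)_t$. We say that the counts \emph{determine} the graph law within a class of models if any two members of the class with the same law of $({\bs M}_t)_t$ have the same law of $(G_t)_t$. Under (A1), by inclusion--exclusion, it suffices to recover the moments
\[m_e(B):=\PP\big(a_e(s)=1\text{ for all }s\in B\big)\]
for all pairs $e$ and all finite sets $B$ of positive integers.

\section{Identification}\label{S3}

In this section we fix $r\ge1$ and distinct vertices $i$ and $v$, and put $J:=[n]\setminus\{i,v\}$. We recover the laws of the edges $\{i,l\}$, $l\in J$, on the time window $[r]$. The first subsection introduces the patterns on which we condition, the second removes the influence of the past, and the third inverts the resulting equations. Constants $C,c>0$, including those in $O(\cdot)$, depend on $n$, $M$ and $r$ only.

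\subsection{Auxiliary results}
If $M\ge2$, we call every nonempty $B\subseteq[r]$ \emph{admissible}. If $M=1$, we require in addition that $B$ contains no two consecutive integers. For admissible $B$, put $b:=\max B$ and $B^\circ:=B\setminus\{b\}$. For integers $s\le b$ define
\[k_s:=\begin{cases}0&\text{if }s\notin B,\\ M&\text{if $s\in B$ and $b-s$ is even},\\ 1&\text{if $s\in B$ and $b-s$ is odd}.\end{cases}\]
Then $k_b=M$, and $k_s\ne k_{s+1}$ unless both are zero. With ${\bs e}_i$ the $i$-th unit vector and $N\ge1$, consider the observable event
\[E_{B,N}:=\big\{{\bs M}_{s-1}=k_s{\bs e}_i+(M-k_s){\bs e}_v\ \text{ for all }-N<s\le b\big\}.\]
Thus all walkers are at $v$ at time $-N$, and vertex $i$ is occupied just before step $s$ exactly when $s\in B$. Put
\[D(s):=\sum_{l\in J}a_{il}(s),\qquad w_B:=\prod_{s\in B^\circ}\big(2+D(s)\big)^{-k_s},\qquad f_j:=\frac{a_{ij}(b)}{1+d_i(b)}\quad(j\ne i).\]
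Observe that $n^{-Mr}\le w_B\le 1$.

\begin{lemma}\label{L2}
We have $\PP(E_{B,N}\mid (G_t)_t)=\pi_{-N}(v)^M\,W\,w_B$, where
\[W:=\prod_{s=-N+1}^{b-1}\binom{M}{k_{s+1}}\,a_{iv}(s)^{\one\{k_s\ne k_{s+1}\}}\,\big(1+d_v(s)\big)^{k_s-M}\]
(with $0^0=1$) depends only on the edges at $v$. If $\{i,v\}\in H$, then
\begin{equation}\label{lower}
\PP(E_{B,N})\ge c\,n^{-MN}\,m_{\{i,v\}}([r])>0.
\end{equation}
\end{lemma}

\begin{proof}
The factor $\pi_{-N}(v)^M$ accounts for time $-N$. Consider step $s$. If $k_s=k_{s+1}=0$, all walkers must stay at $v$, which has probability $(1+d_v(s))^{-M}$.

If $k_s\ne k_{s+1}$, the edge $\{i,v\}$ must be present, and then $1+d_i(s)=2+D(s)$. A walker at $i$ ends at $i$ with probability $1/(2+D(s))$, and at $v$ with the same probability. For a walker at $v$ both probabilities are $1/(1+d_v(s))$. There are $\binom M{k_{s+1}}$ choices for the set of walkers that end at $i$. Multiplying over $s$ gives the formula.

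For \eqref{lower}, use Lemma \ref{L1} and the bound $Ww_B\ge n^{-M(N+r)}\prod_{s=0}^{r-1}a_{iv}(s)$.
\end{proof}

Whenever $\PP(E_{B,N})>0$, we define
\[R_{B,N}:=\Big(\E\big[M_{j,b}/M\mid E_{B,N}\big]\Big)_{j\ne i}.\]
This vector is a function of the law of the counts. On $E_{B,N}$ all walkers are at $i$ at time $b-1$. Hence, by Lemma \ref{L2},
\begin{equation}\label{R}
(R_{B,N})_j=\frac{\E[Z\,w_Bf_j]}{\E[Z\,w_B]},\qquad Z:=\pi_{-N}(v)^M\,W.
\end{equation}

\subsection{Removing the past}
Let $\nu=(\nu_l)_{l\in J}$ be a family of laws on $\{0,1\}^r$, and let $q\in[0,1]$. Under $\E_{\nu,q}$, the vectors $(a_{il}(s))_{s\in[r]}$, $l\in J$, are independent with laws $\nu_l$, and $a_{iv}(b)$ is an independent Bernoulli variable with mean $q$. Define
\[\Psi_B(\nu,q):=\left(\frac{\E_{\nu,q}[w_Bf_j]}{\E_{\nu,q}[w_B]}\right)_{j\ne i}.\]
This is an explicit rational function, which does not involve $N$.

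\begin{lemma}\label{L3}
Assume {\rm(A1)--(A3)} and $\PP(E_{B,N})>0$. Let $\nu_l$ be the true law of $(a_{il}(s))_{s\in[r]}$, and put $q_{B,N}:=\E[Za_{iv}(b)]/\E[Z]$. Then
\[\|R_{B,N}-\Psi_B(\nu,q_{B,N})\|\le C\,\varepsilon_r(N).\]
\end{lemma}

\begin{proof}
Write $A:=(a_{il}(s))_{l\in J,\,s\in[r]}$. Let $\mathcal H$ be generated by $(G_s)_{s\le-N}$ and by the complete trajectories of the edges at $v$. Both $Z$ and $a_{iv}(b)$ are $\mathcal H$-measurable.

None of the edges $\{i,l\}$, $l\in J$, contains $v$. By (A1), the conditional law of $A$ given $\mathcal H$ therefore depends only on the past of these edges. Let $\Delta$ be the $\ell^1$-distance between this conditional law and the law of $A$. Then $\Delta$ is independent of $W$, and $\E\Delta\le\varepsilon_r(N)$.

By Lemma \ref{L1}, $cW\le Z\le W$. So for any function $\varphi=\varphi(A,a_{iv}(b))$ with values in $[0,1]$,
\[\left|\frac{\E[Z\varphi]}{\E[Z]}-\E_{\nu,q_{B,N}}[\varphi]\right|\le\frac{\E[Z\Delta]}{\E[Z]}\le\frac{\E[W]\,\E[\Delta]}{c\,\E[W]}\le\frac{\varepsilon_r(N)}{c}.\]
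Apply this to $\varphi=w_Bf_j$ and to $\varphi=w_B$, and use \eqref{R} and $w_B\ge n^{-Mr}$.
\end{proof}

The bound does not deteriorate with $N$, although the event $E_{B,N}$ may be exponentially unlikely. The number $q_{B,N}$ is unknown, and we do not need it to converge.

\subsection{Inversion}
For a family $\nu$ as above, let $m_l(B)$ be the $\nu_l$-probability that all coordinates in $B$ equal $1$. Define $m'_l(B)$ in the same way for a second family $\nu'$.

\begin{proposition}\label{P1}
For all $\nu,\nu'$ and all numbers $q_B,q_B'\in[0,1]$,
\[\max_B\max_{l\in J}|m_l(B)-m'_l(B)|\le C\max_B\|\Psi_B(\nu,q_B)-\Psi_B(\nu',q'_B)\|,\]
where $B$ ranges over the admissible sets.
\end{proposition}

\begin{proof}
Fix an admissible $B$ and abbreviate $q=q_B$ and $q'=q'_B$. Let $\delta_*$ be the maximum of $|m_l(B')-m'_l(B')|$ over $l\in J$ and nonempty $B'\subsetneq B$, with $\delta_*=0$ if $|B|=1$. All these sets $B'$ are admissible. By induction on $|B|$, it suffices to prove that
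\begin{equation}\label{step}
\max_{l\in J}|m_l(B)-m'_l(B)|\le C\,\|\Psi_B(\nu,q)-\Psi_B(\nu',q')\|+C\delta_*.
\end{equation}

For $\tau\in[0,1]$, let $\E_\tau$ correspond to the laws $(1-\tau)\nu_l+\tau\nu'_l$ and the mean $(1-\tau)q+\tau q'$. Put $\Lambda_j(\tau):=\E_\tau[w_Bf_j]$. Since $w_B$ involves only the times in $B^\circ$, we have $\E_1[w_B]-\E_0[w_B]=O(\delta_*)$. Consequently
\begin{equation}\label{Lam}
\|\Lambda(1)-\Lambda(0)\|\le\|\Psi_B(\nu,q)-\Psi_B(\nu',q')\|+C\delta_*.
\end{equation}

For a function of the edges at a single time $s$, let $\partial_l$ denote its value at $a_{il}(s)=1$ minus its value at $a_{il}(s)=0$. By the product rule,
\[\Lambda_j'(\tau)=\sum_{l\in J}\int g^\tau_{jl}\,{\rm d}(\nu'_l-\nu_l)+(q'-q)\,\E_\tau[w_B\,\partial_vf_j].\]
Here $g^\tau_{jl}$ is obtained from $w_Bf_j$ by integrating out all edges other than $\{i,l\}$. It is a multi-affine polynomial in $(a_{il}(s))_{s\in B}$ with coefficients bounded by $2^r$. The function $w_Bf_j$ is a product with one factor for each $s\in B$. So the coefficient of $\prod_{s\in B}a_{il}(s)$ in $g^\tau_{jl}$ is
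\[\E_\tau\Big[\partial_lf_j\prod_{s\in B^\circ}\partial_l\big((2+D(s))^{-k_s}\big)\Big]=(-1)^{|B|-1}\,\E_\tau[\omega_l\,\partial_lf_j],\]
where $\omega_l$ is the absolute value of the product over $B^\circ$. We used that each factor of this product is at most $-n^{-M-1}$, because $1\le k_s\le M$ and $2+D(s)\le n$. All other monomials contribute $O(\delta_*)$.

Put $\omega_v:=w_B$, so that $\omega_l\ge n^{-(M+1)r}$ for every $l\ne i$. Further, put $\delta_v:=q'-q$ and $\delta_l:=(-1)^{|B|-1}(m'_l(B)-m_l(B))$ for $l\in J$. Integrating over $\tau$ gives
\begin{equation}\label{lin}
\Lambda(1)-\Lambda(0)=\mathsf A\delta+O(\delta_*),\qquad \mathsf A_{jl}:=\int_0^1\E_\tau[\omega_l\,\partial_lf_j]\,{\rm d}\tau\quad(j,l\ne i).
\end{equation}

Adding the edge $\{i,l\}$ cannot increase $f_j$ for $j\ne l$. So the off-diagonal entries of $\mathsf A$ are nonpositive. Also $\sum_{j\ne i}f_j=1-1/(1+d_i(b))$, whence $\sum_{j\ne i}\partial_lf_j\ge n^{-2}$. Thus every column sum of $\mathsf A$ is at least some $c>0$, and
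\[\|\mathsf A\delta\|\ge\sum_{l\ne i}|\delta_l|\Big(\mathsf A_{ll}-\sum_{j\notin\{i,l\}}|\mathsf A_{jl}|\Big)\ge c\,\|\delta\|.\]
Together with \eqref{Lam} and \eqref{lin}, this proves \eqref{step}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T1}
Let $n\ge3$, and consider the class of models satisfying {\rm(A1)--(A3)}.
\begin{itemize}
\item[(a)] If $M\ge2$, the counts determine the law of the graph process.
\item[(b)] If $M=1$, the law of the counts determines $m_e(B)$ for every $e$ and every $B$ without two consecutive integers. In particular, the counts determine the graph law within the subclass in which every edge is a two-state Markov chain.
\end{itemize}
\end{theorem}

\begin{proof}
Take two models with the same count law, a pair $e$, and $r\ge1$. The graph $H$ of the first model is connected and $n\ge3$. So $H$ contains an edge $\{i,v\}$ with $i\in e$ and $v\notin e$, and then $e=\{i,l\}$ for some $l\in J$.

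By \eqref{lower}, the events $E_{B,N}$ have positive probability in the first model, and hence in the second. The vectors $R_{B,N}$ of the two models coincide. Marking the second model by primes, Lemma \ref{L3} and Proposition \ref{P1} give
\[|m_e(B)-m'_e(B)|\le C\big(\varepsilon_r(N)+\varepsilon'_r(N)\big)\]
for all admissible $B$ and all $N$. Letting $N\to\infty$ proves (a) and the first part of (b).

A two-state chain with mean $p\in(0,1)$ and second eigenvalue $\lambda$ has $m_e(\{1\})=p$ and $m_e(\{1,4\})=p^2+p(1-p)\lambda^3$. These two numbers determine its law. The cases $p\in\{0,1\}$ are trivial.
\end{proof}

\section{Nonparametric estimator}\label{S4}

In this section $M\ge2$. We turn the above proof into an estimator of the law $\nu_e$ of $(a_e(1),\ldots,a_e(r))$, for given $e$ and $r$. Let
\[\alpha(k):=\sup\big\{|\PP(A\cap A')-\PP(A)\PP(A')|:\ A\in\sigma(G_s,\,s\le0),\ A'\in\sigma(G_s,\,s\ge k)\big\}\]
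be the strong mixing coefficient of the graph process. Besides (A1) and (A3), we assume that
\begin{equation}\label{mix}
\alpha(k)=O(k^{-\gamma})\quad\text{for some }\gamma\in(0,1).
\end{equation}
This implies (A2), since $\varepsilon_r(N)\le C\alpha(N)$. From here on, constants may also depend on the model.

\subsection{Estimator}
Suppose we observe ${\bs M}_1,\ldots,{\bs M}_T$, and choose $N=N_T\ge1$. For each $i\in e$, $v\notin e$ and nonempty $B\subseteq[r]$, let $\hat P_B$ be the fraction of the times $t\in\{N+1,\ldots,T-r\}$ at which the event $E_{B,N}$, shifted by $t$, occurs. Let $\hat R_B$ be the average of $(M_{j,t+b}/M)_{j\ne i}$ over these occurrences, or zero if there are none.

Select the pair $(i,v)$ for which $\min_B\hat P_B$ is largest. For this pair, minimize the continuous function
\[\big(\nu,(q_B)_B\big)\mapsto\max_B\|\hat R_B-\Psi_B(\nu,q_B)\|\]
over its compact domain. The estimator $\hat\nu_{e,T}$ is the component belonging to $e$ of a (measurably chosen) minimizer. It requires no knowledge of $H$.

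\subsection{Consistency}
We first bound the variance of empirical averages.

\begin{lemma}\label{L4}
Let $Y_t=\varphi({\bs M}_t,\ldots,{\bs M}_{t+\ell})$, where $\varphi$ has values in $[0,1]$. Then
\[{\rm Var}\Big(\frac1T\sum_{t=1}^TY_t\Big)\le C\Big(\frac{\ell+1}{T}+T^{-\gamma}\Big),\]
with $C$ independent of $\varphi$, $\ell$ and $T$.
\end{lemma}

\begin{proof}
Let $t\ge\ell+2r_0$ and $k:=\lfloor(t-\ell)/2\rfloor$, with $r_0$ as in the proof of Lemma \ref{L1}. Place $\lfloor k/r_0\rfloor$ consecutive blocks of length $r_0$ in $(t-k,t]$, and let $g$ be the number of good ones. The mean of $g$ is of order $k$, and by \eqref{mix} its variance is $O(k^{2-\gamma})$. Chebyshev's inequality gives $\E(1-n^{-r_0})^g=O(k^{-\gamma})$.

Let $\widetilde Y$ be the conditional mean of $Y_t$ given the graph process, in the system in which all walkers are restarted at vertex $1$ at time $t-k$. It is a function of $(G_s)_{s>t-k}$. Coupling the walkers one by one shows that
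\[\big|\E[Y_t\mid (G_s)_s,\,({\bs M}_s)_{s\le t-k}]-\widetilde Y\big|\le M(1-n^{-r_0})^g.\]
Since $\E[Y_0\mid(G_s)_s]$ is a function of $(G_s)_{s\le\ell}$, the covariance inequality for bounded variables yields
\[|{\rm Cov}(Y_0,Y_t)|\le\big|{\rm Cov}\big(\E[Y_0\mid(G_s)_s],\widetilde Y\big)\big|+O(k^{-\gamma})\le4\alpha(k)+O(k^{-\gamma}).\]
Summing over $t$ gives the claim.
\end{proof}

\begin{theorem}\label{T2}
Let $n\ge3$ and $M\ge2$, and assume {\rm(A1)}, {\rm(A3)} and \eqref{mix}. If $n^{MN_T}T^{-\gamma/2}\to0$, then
\[\|\hat\nu_{e,T}-\nu_e\|=O_{\PP}\big(\alpha(N_T)+n^{MN_T}T^{-\gamma/2}\big).\]
In particular, any choice with $N_T\to\infty$ and $N_T=o(\log T)$ gives an estimator that is consistent in all these models.
\end{theorem}

\begin{proof}
We have $N=O(\log T)$. By Lemma \ref{L4}, for each of the finitely many pairs $(i,v)$ and sets $B$, the quantities $\hat P_B$ and $\hat P_B\hat R_B$ are within $O_{\PP}(T^{-\gamma/2})$ of their means. These means are $\PP(E_{B,N})$ and $\PP(E_{B,N})R_{B,N}$.

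Some pair has $\{i,v\}\in H$. So by \eqref{lower}, with probability tending to one, the selected pair satisfies $\min_B\hat P_B\ge c\,n^{-MN}$. For the selected pair we then have $\PP(E_{B,N})>0$, and
\[\|\hat R_B-R_{B,N}\|=O_{\PP}(n^{MN}T^{-\gamma/2}).\]

By Lemma \ref{L3}, the criterion evaluated at the true $\nu$ and at $(q_{B,N})_B$ is of the order stated in the theorem. Its value at the minimizer is no larger. The triangle inequality, Proposition \ref{P1} and inclusion--exclusion complete the proof.
\end{proof}

\begin{remark}
If $\alpha(k)$ decays exponentially, then $N_T=\lceil\kappa\log T\rceil$ with $\kappa>0$ small gives an error that is a negative power of $T$. For on/off renewal edges, the probability that an on-time equals $k$ is the ratio of the probabilities of the words $01^k0$ and $01$, and similarly for off-times. Theorem \ref{T2} thus provides consistent estimators of the on- and off-time distributions of each edge. \hfill$\Diamond$
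\end{remark}

\section{Asymptotic normality}\label{S5}

We now show that in finite-state models a fixed observation window is enough, and that the rate is $\sqrt T$. Let $M\ge2$, and let $\Theta\subset\mathbb R^d$ be compact and convex. We write $|\cdot|$ for the Euclidean norm, and make the following assumptions.
\begin{itemize}
\item[(B1)] Each $a_e(t)$ is a fixed function of $X_e(t)$, where the $X_e$ are independent, stationary, irreducible and aperiodic finite-state Markov chains. On a neighborhood of $\Theta$, their transition probabilities are continuously differentiable in $\theta$, and each is either always zero or always positive. Condition (A3) holds.
\item[(B2)] The graph itself identifies $\theta$ regularly: for some $r$ and $C$, and all $\theta,\theta'\in\Theta$,
\[|\theta-\theta'|\le C\max_e\max_{B\subseteq[r]}|m_e(B;\theta)-m_e(B;\theta')|.\]
\end{itemize}
For example, let every edge be a two-state chain with its own two switching probabilities in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. Then $d=n(n-1)$, and (B2) holds with $r=2$.

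Write $X(t):=(X_e(t))_e$. The pair $(X(t),{\bs M}_t)$ is a finite Markov chain. It is irreducible, because a good block can turn any counts into any other, and the walkers can stay in place at all other times. Its stationary law is therefore positive and continuously differentiable in $\theta$. It follows that the law ${\bs p}_L(\theta)$ of $({\bs M}_0,\ldots,{\bs M}_L)$, viewed as a vector, is continuously differentiable as well.

\subsection{Identification from a fixed window}

\begin{proposition}\label{P2}
There are $L$ and $C$ such that $|\theta-\theta'|\le C\,|{\bs p}_L(\theta)-{\bs p}_L(\theta')|$ for all $\theta,\theta'\in\Theta$.
\end{proposition}

\begin{proof}
Take $r$ from (B2). Fix $(i,v)$ with $\{i,v\}\in H$ and a nonempty $B\subseteq[r]$. We first show that the error in Lemma \ref{L3} has a small gradient. Constants below do not depend on $N$ or $\theta$.

Given $X(-N)$, three objects are independent: the counts ${\bs M}_{-N}$, the future of the edges at $v$, and the future of the other edges. In the notation of Lemma \ref{L3} we therefore have
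\begin{equation}\label{mixt}
\frac{\E_\theta[Z\varphi]}{\E_\theta[Z]}=\sum_{\sigma}\sum_{u\in\{0,1\}}\rho_\theta(\sigma,u)\,\E_\theta[\varphi(A,u)\mid X(-N)=\sigma],
\end{equation}
where the probability vector $\rho_\theta$ is proportional to
\[\PP_\theta\big(X(-N)=\sigma,\ {\bs M}_{-N}=M{\bs e}_v\big)\cdot\E_\theta\big[W\,\one\{a_{iv}(b)=u\}\mid X(-N)=\sigma\big].\]
The first factor does not depend on $N$, and its logarithm has a bounded gradient. The second is a polynomial of degree $O(N)$ in the positive transition probabilities, with nonnegative coefficients that do not depend on $\theta$. Its gradient is thus at most $CN$ times its value. Hence $\sum_{\sigma,u}|\nabla\rho_\theta(\sigma,u)|\le CN$.

Let $Q$ be the transition matrix of $X$, and let $\Pi:=\lim_kQ^k$. By (B1) and compactness, Doeblin's condition holds uniformly on $\Theta$. So $Q^N-\Pi=(Q-\Pi)^N=O(\lambda^N)$ for some $\lambda\in(0,1)$, and by the product rule its gradient is $O(N\lambda^N)$. The same two bounds then hold for
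\[\E_\theta[\varphi(A,u)\mid X(-N)=\sigma]-\E_\theta[\varphi(A,u)].\]

Dropping the conditioning on the right of \eqref{mixt} gives $\E_{\nu(\theta),q_{B,N}(\theta)}[\varphi]$. We have shown that this causes an error $O(\lambda^N)$ with gradient $O(N\lambda^N)$, while both expressions have gradient $O(N)$. Taking $\varphi=w_Bf_j$ and $\varphi=w_B\ge n^{-Mr}$, the quotient rule yields
\[\big|\nabla\big(R_{B,N}(\theta)-\Psi_B(\nu(\theta),q_{B,N}(\theta))\big)\big|\le CN\lambda^N.\]

As in the proof of Theorem \ref{T1}, every edge is covered by some pair $(i,v)$ with $\{i,v\}\in H$. Combining (B2), Proposition \ref{P1} and the convexity of $\Theta$, we obtain
\[|\theta-\theta'|\le C\max_{(i,v),\,B}\|R_{B,N}(\theta)-R_{B,N}(\theta')\|+CN\lambda^N|\theta-\theta'|.\]
Fix $N$ with $CN\lambda^N\le1/2$, and let $L:=N+r$. Each entry of $R_{B,N}$ is a ratio of linear functions of ${\bs p}_L$, and by \eqref{lower} the denominator is bounded away from zero on $\Theta$. The claim follows.
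\end{proof}

\subsection{Asymptotic normality of the parameter estimator}
Take $L$ as in Proposition \ref{P2}, or any larger value. Let $\hat{\bs p}_{L,T}$ be the empirical distribution of the blocks of $L+1$ consecutive counts in ${\bs M}_1,\ldots,{\bs M}_T$. Let $\hat\theta_T$ minimize $|\hat{\bs p}_{L,T}-{\bs p}_L(\cdot)|$ over $\Theta$.

The blocks of counts are functions of a finite irreducible Markov chain, formed by the blocks of $(X(t),{\bs M}_t)$. The strong law and the central limit theorem for such chains \cite[Theorem 17.0.1]{MT}, with the Cram\'er--Wold device, give $\hat{\bs p}_{L,T}\to{\bs p}_L(\theta)$ almost surely and
\begin{equation}\label{clt}
\sqrt T\big(\hat{\bs p}_{L,T}-{\bs p}_L(\theta)\big)\stackrel{\rm d}{\to}\mathcal N(0,\Sigma)
\end{equation}
for some covariance matrix $\Sigma$.

\begin{theorem}\label{T3}
Let $n\ge3$ and $M\ge2$, and assume {\rm(B1)--(B2)}. Then $\hat\theta_T\to\theta$ almost surely. If $\theta$ is an interior point of $\Theta$, then the Jacobian $\mathsf D$ of ${\bs p}_L$ at $\theta$ has full column rank, and
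\[\sqrt T\big(\hat\theta_T-\theta\big)\stackrel{\rm d}{\to}\mathcal N\big(0,\ (\mathsf D^\top\mathsf D)^{-1}\mathsf D^\top\Sigma\,\mathsf D\,(\mathsf D^\top\mathsf D)^{-1}\big).\]
\end{theorem}

\begin{proof}
Proposition \ref{P2} gives $|\hat\theta_T-\theta|\le2C\,|\hat{\bs p}_{L,T}-{\bs p}_L(\theta)|$. This proves consistency, and shows that $\hat\theta_T-\theta=O_{\PP}(T^{-1/2})$. At an interior point it also gives $|\mathsf Dh|\ge|h|/C$ for all $h$.

For large $T$, the minimizer is interior and satisfies $\mathsf D(\hat\theta_T)^\top(\hat{\bs p}_{L,T}-{\bs p}_L(\hat\theta_T))=0$. Expanding ${\bs p}_L$ around $\theta$, we find
\[\hat\theta_T-\theta=(\mathsf D^\top\mathsf D)^{-1}\mathsf D^\top\big(\hat{\bs p}_{L,T}-{\bs p}_L(\theta)\big)+o_{\PP}(T^{-1/2}).\]
Now apply \eqref{clt}.
\end{proof}

\section{Dependent edges}\label{S6}

In this section we drop (A1)--(A3), and assume only that the graph process is stationary, ergodic and connected. We first show that small populations cannot determine the graph law. We then show that large populations do, first for graphs that are independent over time and then in general.

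\subsection{Small populations}

\begin{proposition}\label{P3}
Let $p\in(0,1)$. If $M<2^{n/2}-1$, there is a connected graph process whose law differs from that of the resampled Erd\H{o}s--R\'enyi graph with parameter $p$, but whose count law is the same. It can be taken to be a function of a finite, irreducible, aperiodic Markov chain. If $M<2^{n/4}-1$, it can be taken to be an i.i.d.\ sequence of graphs.
\end{proposition}

\begin{proof}
We have $|\Omega|\le(M+1)^{n-1}<2^{n(n-1)/2}=|\mathcal G|$. So $|\Omega|^{L+1}<|\mathcal G|^L$ for some $L$. By counting equations, there is a nonzero $h:\mathcal G^L\to\mathbb R$ with
\begin{equation}\label{ker}
\sum_{g\in\mathcal G^L}h(g)\prod_{t=1}^LK_{g_t}(x_{t-1},x_t)=0\qquad\text{for all }x_0,\ldots,x_L\in\Omega.
\end{equation}
Summing over $x_1,\ldots,x_L$ shows that $\sum_gh(g)=0$. Let $\mu_0$ be the law of $L$ independent Erd\H{o}s--R\'enyi graphs. After scaling $h$, the measure $\mu:=\mu_0+h$ is a strictly positive probability law. Choose $g^*$ with $\mu(g^*)>\mu_0(g^*)$, and then $\delta\in(0,1)$ with $(1-\delta)\mu(g^*)>\mu_0(g^*)$.

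Build a stationary process from i.i.d.\ cycles. A cycle consists of $L$ graphs with joint law $\mu$, followed with probability $\delta$ by one independent Erd\H{o}s--R\'enyi graph. The current cycle and the position in it form a finite, irreducible, aperiodic Markov chain. With $\mu_0$ in place of $\mu$, this construction gives the resampled Erd\H{o}s--R\'enyi graph.

Condition on the cycle boundaries, and start the walkers in a fixed configuration at one of them. By \eqref{ker}, the law of the subsequent counts is the same for $\mu$ and $\mu_0$. Moving the starting time to $-\infty$ and using Lemma \ref{L1}, we see that the stationary count laws agree.

The graph laws do not agree. In the new process, $(G_1,\ldots,G_{kL})$ consists of $k$ copies of $g^*$ with probability at least $((1-\delta)\mu(g^*))^k/(L+1)$. For large $k$ this exceeds $\mu_0(g^*)^k$.

Finally, if $M<2^{n/4}-1$, then $|\Omega|^2<|\mathcal G|$. We can then take $L=1$ and use i.i.d.\ graphs with law $\mu$.
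\end{proof}

\subsection{Graphs that are independent over time}

\begin{proposition}\label{P4}
If $M\ge2^n-n-1$, the counts determine the graph law within the class of connected i.i.d.\ sequences of graphs.
\end{proposition}

\begin{proof}
The counts form a Markov chain with transition matrix $\E K_G$, and all states have positive probability. So this matrix is determined. Since $\sum_yK_G(x,y)\prod_jz_j^{y_j}=\prod_i(P_Gz)_i^{x_i}$, the polynomial $\E(w^\top P_Gz)^M$ in $w,z\in\mathbb R^n$ is determined as well. Its derivative with respect to $z$ in the direction $\one$ is $M(w^\top\one)\,\E(w^\top P_Gz)^{M-1}$. Repeating this, we obtain all mixed moments of the vector $P_Gz$ of total degree at most $M$.

Choose $z$ with rationally independent coordinates. Then $(P_Gz)_i$, the average of $z$ over $\Gamma_G(i)$, determines $\Gamma_G(i)$. Fix $G^*\in\mathcal G$. On the graphs that agree with $G^*$ on all pairs meeting $\{1,\ldots,i-1\}$, this coordinate takes $2^{n-i}$ values. Let $\psi_i$ be the polynomial of degree $2^{n-i}-1$ that equals $1$ at $(P_{G^*}z)_i$ and vanishes at the other values.

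By considering the first $i$ with $\Gamma_G(i)\ne\Gamma_{G^*}(i)$, we see that
\[\prod_{i=1}^n\psi_i\big((P_Gz)_i\big)=\one\{G=G^*\}.\]
The left side has total degree $2^n-n-1$. Hence $\PP(G=G^*)$ is determined.
\end{proof}

\subsection{General graph processes}
When the graph has memory, we need to distinguish all graphs at many consecutive times. We therefore look for a set of count vectors from which this can be done without leaving the set.

\begin{lemma}\label{L5}
There is an absolute constant $C_0$ with the following property. If $M\ge2^{C_0n^3}$, there is a nonempty $S\subseteq\Omega$ such that, for each $x\in S$, the vectors $(K_G(x,y))_{y\in S}$, $G\in\mathcal G$, are linearly independent.
\end{lemma}

\begin{proof}
Put $\beta_k:=(4n)^{k-n}$, $\Phi:=\{-1,0,1\}^n\setminus\{0\}$ and $\delta:=2^{-\kappa n^2}$, where $\kappa$ is a large absolute constant. Let $S$ consist of the $x\in\Omega$ for which $\xi:=x/M$ satisfies
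\begin{equation}\label{Sdef}
\xi(U)\ge\beta_{|U|}\quad\text{for all nonempty }U\subseteq[n],\qquad|\phi^\top\xi|\ge\delta\quad\text{for all }\phi\in\Phi.
\end{equation}
This set is nonempty: take a rounding of the probability vector proportional to $(2^n+2^{i-1})_{i\in[n]}$. Fix $x\in S$.

For $z\in[1,2]^n$, define the tilted transition matrix
\[P^z_G(i,j):=\frac{z_j\,\one\{j\in\Gamma_G(i)\}}{z(\Gamma_G(i))}.\]
Its nonzero entries are at least $1/(2n)$. The corresponding law $K^z_G(x,\cdot)$ of the next counts is proportional to $K_G(x,y)\prod_jz_j^{y_j}$, so it suffices to prove linear independence for $K_G^z$ with a single $z$. The mean of this law is $M\mu_G$, where $\mu_G:=\xi P^z_G$. We draw $z$ uniformly from $[1,2]^n$, and show that the following two properties hold with positive probability.
\begin{itemize}
\item[(i)] If $\phi\in\Phi$ is nonconstant on some component of $G$, then $|\phi^\top\mu_G|\ge2\delta$.
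\item[(ii)] If $G\ne G'$, then $\|\mu_G-\mu_{G'}\|\ge3\eta$, where $3\eta:=\delta^{4n}(2n)^{-4n-2}$.
\end{itemize}

\emph{Property} (i). In the coordinates $\log z$, the derivative of $\phi^\top\mu_G$ in the direction $\phi$ is $\sum_i\xi_i\,{\rm Var}_{P_G^z(i,\cdot)}(\phi)$. Some edge of $G$ joins vertices with different values of $\phi$, so this is at least $\beta_1/(4n^2)$. Thus the set where $|\phi^\top\mu_G|<2\delta$ meets every line parallel to $\phi$ in length at most $16n^3\delta/\beta_1$. The density of $\log z$ is at most $2^n$, so this set has probability at most $\delta\,2^{O(n\log n)}$. There are at most $3^n2^{n^2}$ pairs $(\phi,G)$. For large $\kappa$, property (i) therefore fails with probability less than $1/4$.

\emph{Property} (ii). With probability at least $1-2\cdot3^n\delta>3/4$, the subset sums of $z$ are at mutual distance at least $\delta$. For $G\ne G'$, put
\[c_U:=\xi(\{i:\Gamma_G(i)=U\})-\xi(\{i:\Gamma_{G'}(i)=U\}).\]
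At most $2n$ of these numbers are nonzero. By \eqref{Sdef}, $|c_{U_0}|\ge\delta$ for some $U_0$. Take $j\in U_0$, and condition on the coordinates of $z$ other than $z_j$, assuming that their subset sums are $\delta$-separated. With $s_U:=z(U\setminus\{j\})$,
\[(\mu_G-\mu_{G'})_j=z_j\sum_{U}\frac{c_U}{z_j+s_U}=\frac{z_j\,\psi(z_j)}{\prod_U(z_j+s_U)},\]
where $U$ ranges over the sets containing $j$ with $c_U\ne0$. Here $\psi$ is a polynomial of degree less than $2n$, and $|\psi(-s_{U_0})|\ge\delta^{2n}$. The denominator is at most $(2n)^{2n}$.

Put $\epsilon:=\delta^{4n}(2n)^{-2n-2}$. Suppose that $\{t\in[1,2]:|\psi(t)|\le\epsilon\}$ has measure larger than $2n\delta$. Then it contains $2n$ points at mutual distance at least $\delta$. Lagrange interpolation at these points gives $|\psi(-s_{U_0})|\le2n\epsilon(2n/\delta)^{2n}<\delta^{2n}$, a contradiction. So (ii) fails for this pair with conditional probability at most $2n\delta$. There are at most $2^{n^2}$ pairs. For large $\kappa$, property (ii) therefore fails with probability less than $1/2$.

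\emph{Conclusion.} Fix $z$ satisfying (i) and (ii). Let $Y$ have law $K_G^z(x,\cdot)$. We claim that $\|Y/M-\mu_G\|\le\eta$ implies $Y\in S$. Note that $\eta\le\min(\delta,\beta_1)$.

If no edge of $G$ leaves $U$, then $Y(U)=x(U)$. Otherwise, as in Lemma \ref{L1}, we have $\mu_G(U)\ge\beta_{|U|+1}/(2n)=2\beta_{|U|}$, and so $Y(U)/M\ge\beta_{|U|}$. Likewise, if $\phi$ is constant on every component of $G$, then $\phi^\top Y=\phi^\top x$. Otherwise (i) gives $|\phi^\top Y|/M\ge\delta$. This proves the claim.

By (ii), the sets $S_G:=\{y\in S:\|y/M-\mu_G\|\le\eta\}$ are disjoint. Since $\E\|Y/M-\mu_G\|^2\le n/M$, we have $K^z_G(x,S_G)>1/2$ as soon as $M>2n/\eta^2$, and $2n/\eta^2=2^{O(n^3)}$. The matrix $(K^z_G(x,S_{G'}))_{G,G'}$ is then strictly diagonally dominant, hence invertible.
\end{proof}

\begin{theorem}\label{T4}
Let $n\ge3$.
\begin{itemize}
\item[(a)] Within the class of all stationary, ergodic, connected graph processes, the counts determine the graph law if $M\ge2^{C_0n^3}$, and do not if $M<2^{n/2}-1$.
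\item[(b)] Within the class of connected i.i.d.\ sequences of graphs, the counts determine the graph law if $M\ge2^n-n-1$, and do not if $M<2^{n/4}-1$.
\end{itemize}
\end{theorem}

\begin{proof}
By Propositions \ref{P3} and \ref{P4}, only the first claim in (a) remains. Lemma \ref{L5} provides functions $F_g$, $g\in\mathcal G$, that vanish outside $S\times S$ and satisfy
\[\sum_yK_G(x,y)F_g(x,y)=\one\{G=g\}\qquad(x\in S,\ G\in\mathcal G).\]
They depend only on $n$ and $M$. Condition on the graph process, and sum successively over the values of ${\bs M}_L,\ldots,{\bs M}_1$. This gives
\[\E\prod_{t=1}^LF_{g_t}({\bs M}_{t-1},{\bs M}_t)=\PP({\bs M}_0\in S,\ G_1=g_1,\ldots,G_L=g_L).\]
So the count law determines $\PP({\bs M}_0\in S,\ (G_{t+1},\ldots,G_{t+r})=g)$ for all $t\ge0$, $r\ge1$ and $g\in\mathcal G^r$. By the ergodic theorem, the Ces\`aro averages of these probabilities over $t$ converge to
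\[\PP({\bs M}_0\in S)\,\PP\big((G_1,\ldots,G_r)=g\big).\]
The first factor is positive and is determined by the count law. Hence so is the second.
\end{proof}

\begin{remark}
The estimator of Section \ref{S4} uses rare patterns, our constants deteriorate exponentially with $M$, and no efficiency is claimed. Two further questions are not settled here. The first is whether Theorem \ref{T1}(a) also holds for a single walker. The second is the exact growth of the number of walkers needed in Theorem \ref{T4}. It is $2^{\Theta(n)}$ for graphs that are independent over time, but in general we only locate it between $2^{n/2}-1$ and $2^{C_0n^3}$. \hfill$\Diamond$
\end{remark}

\end{document}
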